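# The Complexity of Minimal Predicate Logic at Each Simple Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erasing the quantifiers and the names of atoms from a formula of minimal predicate logic (→ and ∀, without function symbols or equality) leaves a simple type, its skeleton. Apart from quantifier steps, the skeleton is the control tree of the Arcadian automaton that searches for proofs of the formula. We classify provability for every fixed skeleton, with predicates of unbounded arity. It is in P, NP-complete, PSPACE-complete, EXPTIME-complete or undecidable, according to a syntactic criterion. For an inhabited skeleton it is decidable exactly when the skeleton is a finitely generated type. Consequently, provability in this logic is NP-complete with four occurrences of atoms, EXPTIME-complete with five and undecidable with six.

## 1 Introduction

An automaton separates a process into a finite control and a memory, so one can ask which of the two makes the process hard. The Arcadian automata of Zielenkiewicz and Schubert [14] make this separation for intuitionistic proof search. The control is the syntax tree of a formula, and the memory holds eigenvariables, their bindings and assumptions. If we contract the quantifier nodes of a formula built from → and ∀, what remains of the control is a simple type, which we call the *skeleton*. We ask how hard proof search is when the skeleton is fixed and only the handling of variables may vary.

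The usual way to restrict the logic is to limit its first-order part. Schubert, Urzyczyn and Zdanowski [11] limit the alternation of quantifiers and the arity of predicates. Kontchakov, Kurucz and Zakharyaschev [8] limit the number of variables. In their undecidability proofs the propositional structure grows with the encoded problem.

Another approach is to count atoms. Lewis and Goldfarb [10] proved that classical satisfiability is undecidable for formulas with five atomic subformulas and prefix ∀∃∀…∀. By a negative translation, some fixed skeleton is therefore undecidable, but this does not tell us which ones are. Small logic programs have been studied too. With function symbols, one binary clause, one fact and one query give undecidability [4]. Without them, single-rule programs with unrestricted bodies are EXPTIME-complete [3].

A dividing line between simple types is known from a different problem. Joly [5] determined the types whose closed terms can all be generated from finitely many combinators. He also encoded the halting problem in λ-definability at one type beyond this line [6].

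In this paper we classify all skeletons for the language with → and ∀, without function symbols or equality, and with unbounded arities. To our knowledge the question has not been considered before. The answer has three parts.

- For inhabited skeletons, the border of decidability is exactly Joly's line.
- The decidable skeletons fall into four classes: polynomial time, NP-complete, PSPACE-complete and EXPTIME-complete.
- Six occurrences of atoms are necessary and sufficient for undecidability. The lower bounds use a single predicate symbol.

In terms of program synthesis, the skeleton is the type of the program sought and the formula is its specification. The classification thus identifies the types at which synthesis from such specifications is decidable.

**Organisation of the paper.** Section 2 introduces skeletons and recalls long normal forms. Section 3 gives the algorithms. Section 4 defines the automata used for all the lower bounds. The main theorem is assembled in Section 5, and Section 6 concludes.

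## 2 Preliminaries

### 2.1 Formulas and skeletons

Formulas are given by
$$\varphi,\psi ::= P(X_1,\dots,X_n)\mid \varphi\to\psi\mid\forall X.\varphi ,$$
where the variables come from an infinite set $\mathcal X$. Provability is defined by the intuitionistic natural deduction rules for → and ∀. The *skeleton* is the simple type over one ground type $o$ defined by
$$\mathrm{sk}(P(\vec X))=o,\qquad \mathrm{sk}(\varphi\to\psi)=\mathrm{sk}(\varphi)\to\mathrm{sk}(\psi),\qquad \mathrm{sk}(\forall X.\varphi)=\mathrm{sk}(\varphi).$$

For a type $\tau$, the problem $\mathrm{Prov}(\tau)$ asks whether a given closed formula with skeleton $\tau$ is provable. The predicate symbols and their arities are part of the input. Hardness refers to polynomial-time many-one reductions.

A type $\tau_1\to\dots\to\tau_k\to o$ has *premises* $\tau_1,\dots,\tau_k$ and *arity* $k$. Its *rank* is $0$ if $k=0$, and otherwise exceeds the largest rank of a premise by one. A type is *inhabited* if it is the type of a closed λ-term. It is *narrow* if each premise is $o$ or has the form $(o^j\to o)\to o$ with $j\ge0$. For $j=0$ this form is $o\to o$.

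The formulas $\psi\to\forall X.\chi$ and $\forall X.(\psi\to\chi)$ are equivalent when $X$ is not free in $\psi$, and they have the same skeleton. We therefore assume that every formula has the form
$$\forall\vec X.(\varphi_1\to\dots\to\varphi_k\to A),$$
where $A$ is an atom and the $\varphi_i$ have this form again. We also assume that the outermost block of the input formula is nonempty. Its variables $\vec C$ are called *constants*.

### 2.2 Long normal forms

A long normal simply typed term has the form $\lambda x_1\dots x_m.\,yN_1\dots N_k$, where the body has type $o$ and the $N_i$ are long normal. From now on, "term" means such a term. We define by recursion when a term *proves* a formula in an environment $\Gamma$. The relation
$$\Gamma\rhd \lambda\vec x.\,yN_1\dots N_k\;:\;\forall\vec Y.(H_1\to\dots\to H_m\to A)$$
holds if, for fresh eigenvariables $\vec Y$ and for $\Gamma'=\Gamma,x_1{:}H_1,\dots,x_m{:}H_m$,

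- $\Gamma'$ contains a declaration $y:\forall\vec X.(G_1\to\dots\to G_k\to A')$, and
- some substitution $\theta$ of variables for $\vec X$ satisfies $A'\theta=A$ and $\Gamma'\rhd N_i:G_i\theta$ for all $i$.

Thus $\Gamma\rhd M:G$ says that $M$ is the erasure of a long normal proof. The following facts are standard [11, Lemmas 2.1 and 2.2].

**Proposition 1.** *We have $\Gamma\vdash G$ iff $\Gamma\rhd M:G$ for some $M$. If $\Gamma\rhd M:G$, then $\Gamma\sigma\rhd M:G\sigma$ for every substitution $\sigma$ of variables for variables.*

The second statement has two consequences for the definition of $\rhd$.

- **(F)** "For fresh $\vec Y$" may be replaced by "for all values of $\vec Y$ in $\mathcal X$".
- **(C)** The values of $\theta$ may be taken among the constants and the free variables of $\Gamma'$ and $A$.

Declarations that a term does not use can be dropped.

**Example.** The formula
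$$\forall C_0C_1.\big(\forall X_1\dots X_5.(P(X_2,X_1,X_4,X_5,X_3)\to P(X_1,\dots,X_5))\to{}$$
$$\forall Z_1Z_2Z_3.P(C_1,Z_1,C_1,Z_2,Z_3)\to P(C_0,C_1,C_0,C_0,C_1)\big)$$
has skeleton $(o\to o)\to o\to o$, so its candidate proofs are Church numerals. Each use of the first assumption rotates two arguments of the goal and, separately, the other three. The numeral $n$ proves the formula iff $n\equiv5 \pmod 6$.

## 3 Decision Procedures

Throughout this section the input is $\varphi=\forall\vec C.(H_1\to\dots\to H_m\to A)$, and $\Gamma_0$ declares $H_1,\dots,H_m$.

**Lemma 2.** *$\mathrm{Prov}(\tau)$ is in P if $\tau$ has rank at most 1, in EXPTIME if $\tau$ has rank 2, and in PSPACE if $\tau$ is narrow.*

*Proof.* At rank at most 1 every $H_i$ is a quantified atom. It suffices to match each of them against $A$.

At rank 2 the premises of each $H_i$ are quantified atoms, so the environment is always $\Gamma_0$. An alternating machine follows the definition of $\rhd$ and stores only the goal atom. By (C), it need only instantiate with constants and variables of that atom. Eigenvariables need only be fresh for the current judgement, so polynomially many names suffice. Alternating polynomial space equals EXPTIME [2].

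If $\tau$ is narrow, a term is a chain of applications of unary premises, ended by one variable of type $o$. Hence at most one assumption outside $\Gamma_0$ is ever used. A nondeterministic machine guesses this assumption when it is introduced and discards all the others. It stores the goal atom and at most one further formula. By (C), polynomially many names again suffice. Nondeterministic polynomial space equals PSPACE. ∎

The next algorithm handles long proofs without traversing them.

**Lemma 3.** *If $\tau$ is narrow and has exactly one non-atomic premise, then $\mathrm{Prov}(\tau)$ is in NP.*

*Proof.* The corresponding assumption has the form
$$H=\forall\vec X.\big(\forall\vec Y.(L_1\to\dots\to L_j\to B')\to B\big),$$
where the $L_i$ are quantified atoms. There are only finitely many terms with at most one application of $H$, and we test them by guessing the substitutions. Any other term can succeed only if $A$, $B$, $B'$ and the atom of its final variable have the same predicate $P$, say of arity $r$. Write $A=P(\vec c)$, $B=P(\vec u)$ and $B'=P(\vec v)$.

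We use classical first-order formulas over the structure $(\mathcal X,=)$, with parameters $\vec C$. A *transformer* is either *false* or a formula
$$d[K](x_1,\dots,x_r)=\mathsf Q_1W_1\dots \mathsf Q_lW_l.\,(E\wedge K(\vec t\,)).$$
Here the $\mathsf Q_i$ are quantifiers, $E$ is a conjunction of equations between variables, and $K$ is an $r$-ary relation symbol.

Suppose $E$ contains $W=t$, where $W$ is quantified and $t$ is free or quantified to the left of $W$. If $W$ is universal, the formula is false. If $W$ is existential, we substitute $t$ for it and remove its quantifier. We repeat this step, deleting trivial or repeated equations and vacuous quantifiers. The procedure takes polynomial time and preserves the meaning for every interpretation of $K$.

The resulting *reduced* transformer has at most $r$ quantifiers, and its equations mention only $\vec x$ and $\vec C$. There are therefore at most $2^p$ reduced transformers up to renaming, where $p$ is polynomial in $|\varphi|$. Two of them can be composed in polynomial time: substitute one for $K$ in the other, move the quantifiers to the front, and reduce.

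Now put
$$d[K](\vec x)=\exists\vec X\,\forall\vec Y.\,(\vec x=\vec u\wedge K(\vec v)).$$
Two of the iterates $d^0,\dots,d^{2^p}$ are equivalent. Hence every $d^n$ is equivalent to an iterate with exponent below $2^p$. A reduced form of such an iterate can be computed in polynomial time by repeated squaring.

Let the final variable of a term be declared as $\forall\vec Z.P(\vec w)$, and put $K_w(\vec x)=\exists\vec Z.\,\vec x=\vec w$. By (F) and the definition of $\rhd$, there are two cases.

- The variable is in $\Gamma_0$ and is preceded by $n$ applications of $H$. The term proves $\varphi$ iff $d^n[K_w](\vec c)$ holds.
- The variable is introduced by application number $n+1$, and $n'$ further applications follow. The term proves $\varphi$ iff $d^n[K'](\vec c)$ holds, where
$$K'(\vec x)=\exists\vec X\,\forall\vec Y.\,\big(\vec x=\vec u\wedge d^{n'}[K_w](\vec v)\big).$$
The displayed quantifiers bind the occurrences of $\vec X,\vec Y$ in $\vec w$. The bound variables of $d^{n'}$ are renamed apart.

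The equivalences between iterates hold for every $K$, so we may take $n,n'<2^p$. The algorithm guesses the final variable and these numbers in binary, and builds the corresponding formula from reduced transformers. The same elimination procedure turns this formula into *false* or into equations between constants, which are checked directly. ∎

## 4 Climbers

Our lower bounds use automata that walk towards the root of a term and compare the results of their walks. They borrow from tree-walking automata [1], from the copy rules of attribute grammars [7], and from automata that follow binding pointers [12].

Fix a type $\tau$. Its *sorts* are the following occurrences of subtypes. The premises of $\tau$ are sorts. If $g=\rho_1\to\dots\to\rho_k\to o$ is a sort, then so are the premises of each $\rho_i$. Different occurrences count as different sorts. Every variable in a closed term of type $\tau$ has a sort, determined by the place where it is bound.

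We regard a closed term as a tree in which a node $u=\lambda\vec x.\,yN_1\dots N_k$ has children $N_1,\dots,N_k$.

- The *sort* of $u$ is the sort of $y$.
- The *anchor* $\mathrm{an}(u)$ is the root if $y$ is bound at the root. Otherwise it is the parent of the node that binds $y$. Unless $u$ is the root, $\mathrm{an}(u)$ is a proper ancestor of $u$.
- If $u$ is child $i$ of a node $v$ with $k$ children, its *neighbour* $u'$ is child $n(i)$ of $v$. Here $n(1)=\min(2,k)$, and $n(i)=1$ for $i>1$.
- The *view* at such a node $u$ is the triple consisting of the sort of $v$, the number $i$ and the sort of $u'$.

A *climber* is a tuple $\langle Q,\delta,\varepsilon,T\rangle$, where

- $Q$ is a finite set of states, including three *final* states $0$, $1$ and $\mathsf{here}$;
- $\delta$ assigns to each non-final state and each view a new state and one of three moves: to the parent, to the anchor of the parent, or to the anchor of the neighbour;
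- $\varepsilon$ assigns $0$ or $1$ to each non-final state;
- $T$ assigns to each sort $g$ a set of *tests* $T_g\subseteq Q\times Q$.

**Operational semantics.** The *output* $\mathrm{val}(u,q)$ of the walk from node $u$ in state $q$ is $0$, $1$ or a node. The final states output $0$, $1$ and $u$, respectively. At the root, a non-final state $q$ outputs $\varepsilon(q)$. Elsewhere the climber makes the transition given by $\delta$ and continues. Every move leads to a proper ancestor, so every walk terminates.

The climber *accepts* a term if $\mathrm{val}(u,q)=\mathrm{val}(u,q')$ for every node $u$ and every $(q,q')\in T_g$, where $g$ is the sort of $u$. We say that a walk is *required* at a sort if its initial state is tested against $1$ there.

### 4.1 From climbers to formulas

**Lemma 4.** *Given a climber and a premise $g_0$ of $\tau$, one can construct in polynomial time a closed formula $\varphi$ with skeleton $\tau$ and one predicate symbol such that*

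1. *every term that proves $\varphi$ is accepted;*
2. *every accepted term whose root has sort $g_0$ proves $\varphi$.*

*Proof.* The goal atom at a node will list the outputs of all walks from that node. It will also carry the data needed to compute this list for the nodes that have it as their neighbour.

Let $I$ be the set of triples $(q,h,i)$, where $q$ is a non-final state, $h$ is a sort and $1\le i\le\mathrm{arity}(h)$. The tuples $\vec X,\vec F,\vec R,\vec Z,\vec W,\vec E$ below are indexed by $Q$, and the tuples $\vec S^j$ by $I$. The predicate $P$ has arity $3|Q|+|I|$.

For a sort $g$, we define an $I$-indexed tuple $\mathrm{Ans}_g(\vec F,\vec R,\vec Z)$. Suppose that in state $q$ and on view $(h,i,g)$ the climber enters state $q'$. The entry at $(q,h,i)$ is

- $F_{q'}$ if the move is to the parent;
- $R_{q'}$ if the move is to the anchor of the parent;
- $Z_{q'}$ if the move is to the anchor of the neighbour.

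For a sort $g=\rho_1\to\dots\to\rho_k\to o$, define recursively, avoiding capture of variables,
$$H_g(\vec Z)=\forall\vec X\vec F\vec R\vec S^1\dots\vec S^k.\big(G_1\to\dots\to G_k\to P(\vec X,\vec F,\vec R,\mathrm{Ans}_g(\vec F,\vec R,\vec Z))\big),$$
$$G_i=\forall Y.\big(H_{g_1}(\vec X)\to\dots\to H_{g_m}(\vec X)\to P(\vec W,\vec X,\vec Z,\vec S^i)\big).$$
Here $g_1,\dots,g_m$ are the premises of $\rho_i$, and
$$W_0=C_0,\qquad W_1=C_1,\qquad W_{\mathsf{here}}=Y,\qquad W_q=S^{n(i)}_{(q,g,i)}\ \text{ for non-final }q.$$
The variables $X_q$ and $X_{q'}$ of $H_g$ are taken to be the same whenever $q$ and $q'$ are related by the equivalence generated by $T_g$.

Finally, if $h_1,\dots,h_l$ are the premises of $\tau$, put
$$\varphi=\forall C_0C_1C_2.\big(H_{h_1}(\vec E)\to\dots\to H_{h_l}(\vec E)\to P(\vec E,\vec E,\vec E,\mathrm{Ans}_{g_0}(\vec E,\vec E,\vec E))\big),$$
where $E_0=C_0$, $E_1=C_1$, $E_{\mathsf{here}}=C_2$, and $E_q=C_{\varepsilon(q)}$ for non-final $q$. This formula has skeleton $\tau$ and polynomial size.

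We identify $0$, $1$ and the root with $C_0$, $C_1$ and $C_2$. We identify every other node with the eigenvariable introduced there, choosing all eigenvariables distinct. Then $\mathrm{val}(u)=(\mathrm{val}(u,q))_{q\in Q}$ is a tuple of variables, and at the root it equals $\vec E$.

*Part 1.* Suppose that the term proves $\varphi$. Let $\vec x_u$ be the first block of the goal atom at $u$. By construction, the head variable of a node $u$ of sort $g$ is declared as $H_g(\vec x_{\mathrm{an}(u)})$. We show by induction on depth that $\vec x_u=\mathrm{val}(u)$. This holds at the root.

Let $u$ be child $i$ of a node $v$ of sort $g$, and let $\theta$ be the substitution used at $v$. Let the neighbour $u'$ have sort $g'$. The last three blocks of the goal atom at $u'$ are $\vec x_v$, $\vec x_{\mathrm{an}(v)}$ and $\vec S^{n(i)}\theta$. This atom matches the target of the assumption used at $u'$, so
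$$\vec S^{n(i)}\theta=\mathrm{Ans}_{g'}(\vec x_v,\vec x_{\mathrm{an}(v)},\vec x_{\mathrm{an}(u')}).$$
The three nodes on the right are proper ancestors of $u$. By the induction hypothesis, the entry at $(q,g,i)$ is $\mathrm{val}(u,q)$. This entry is also $W_q\theta$, the $q$-component of $\vec x_u$. The components for final states are correct by the definition of $\vec W$, which completes the induction.

The identifications among the $X_q$ now show that all tests succeed.

*Part 2.* At a node $v$ with children $v_1,\dots,v_k$, substitute
$$\vec X:=\mathrm{val}(v),\qquad \vec S^j:=\mathrm{Ans}_{\mathrm{sort}(v_j)}\big(\mathrm{val}(v),\mathrm{val}(\mathrm{an}(v)),\mathrm{val}(\mathrm{an}(v_j))\big).$$
For $\vec F$ and $\vec R$, substitute the output tuples of the parent of $v$ and of that parent's anchor. At the root use $\vec E$ for both.

The substitution for $\vec X$ respects the identifications because the tests succeed. Only $C_0$, $C_1$, the node $v$ and its ancestors are substituted, so the eigenvariables of the children are fresh. The goal at the root matches the instantiated target because the root has sort $g_0$. The goal at each child $u$ of $v$ is
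$$P\Big(\mathrm{val}(u),\ \mathrm{val}(v),\ \mathrm{val}(\mathrm{an}(v)),\ \mathrm{Ans}_{\mathrm{sort}(u)}\big(\mathrm{val}(v),\mathrm{val}(\mathrm{an}(v)),\mathrm{val}(\mathrm{an}(u))\big)\Big),$$
which is the instantiated target at $u$. Hence the term proves $\varphi$. ∎

### 4.2 From machines to climbers

We now describe climbers as procedures. In particular, a walk can run a deterministic finite automaton (DFA) on letters determined by the views, and use $\varepsilon$ to report acceptance at the root. Each reduction below ends with an application of Lemma 4.

**Lemma 5.** *Let $\tau$ be inhabited and narrow. Then $\mathrm{Prov}(\tau)$ is NP-hard if $\tau$ has a non-atomic premise, and PSPACE-hard if it has at least two.*

*Proof.* Every term is a path with one leaf. Since $\tau$ is inhabited, either it has an atomic premise or some non-atomic premise binds a variable. In the latter case let $a$ be such a premise, and otherwise let $a$ be any non-atomic premise. Every word over the non-atomic premises that begins with $a$ is then the sequence of sorts above the leaf in some term. We take $g_0=a$ and place tests at the sorts of arity $0$.

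For NP-hardness we use the prime encoding of Stockmeyer and Meyer [13]. Given a 3-CNF formula, assign the $j$-th prime $p_j$ to its $j$-th variable. A number $n$ makes this variable true iff $p_j$ divides $n$. Every valuation arises from some $n\ge1$. The truth of a clause depends only on $n$ modulo a product of three primes. For each clause, we require a walk of polynomial size that checks this condition on the depth of the leaf.

For PSPACE-hardness, let $b$ be another non-atomic premise. Nonemptiness of the intersection of a given list of DFAs over $\{a,b\}$ is PSPACE-complete [9]. We may assume that all their accepted words end in $a$. For each DFA, we require a walk that runs it on the sorts above the leaf, read upwards, and outputs $0$ on any other letter. An accepted term yields a word in the intersection. Each word in the intersection yields an accepted term with root sort $a$. ∎

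**Lemma 6.** *If $\tau$ is inhabited, has rank 2 and is not narrow, then $\mathrm{Prov}(\tau)$ is EXPTIME-hard.*

*Proof.* The type has a premise $b=o^k\to o$ with $k\ge2$. Being inhabited, it also has an atomic premise. We take $g_0=b$.

A *fork tree* is a finite tree in which each node has no outgoing edge, one edge labelled $1$ or $2$, or two edges labelled $1'$ and $2'$. A term with root sort $b$ determines a fork tree as follows. The root is *live*. Child $i\in\{1,2\}$ of a live node is live if it has sort $b$. The edge to it is labelled $i'$ if its neighbour also has sort $b$, and $i$ otherwise. Every fork tree arises in this way, by filling the unused arguments with the atomic premise.

Given a DFA over the four labels, we require the following walk at every sort other than $b$.

- If started at the root, it outputs $0$.
- Otherwise it outputs $1$, unless it starts at the first child of a node of sort $b$ whose second child does not have sort $b$.
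- In the remaining case it moves to the parent and runs the DFA on the labels from there to the root. If it meets an edge that does not lead to child 1 or 2 of a node of sort $b$, it outputs $1$.

These tests succeed iff the root has sort $b$ and the DFA accepts every reversed branch of the fork tree. A climber can do this for a list of DFAs at once.

Take an alternating polynomial-space machine for an EXPTIME-complete problem [2], in which each non-halting configuration has a first and a second successor. Given an input, code configurations by words over $\{1,2\}$ of one polynomial length $m$, with a fixed-length block for each cell. Call $c_0e_1c_1\dots e_Nc_N$ *correct* if

- $c_0$ is initial and $c_N$ is accepting;
- $c_l$ is the successor of $c_{l-1}$ selected by the letter $e_l$;
- $e_l$ is primed exactly when $c_{l-1}$ is universal.

Primed edges come in pairs. Hence the machine accepts iff some fork tree has only correct branches.

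The reversals of the correct words form an intersection of polynomially many DFAs of polynomial size, as in [9]. One DFA checks the format, the primes and the first and last configurations. For each tape cell, another counts positions modulo $m+1$. It compares that cell with the three adjacent cells in the preceding configuration, using the separating letter. ∎

In the remaining types, a term can refer back to any of unboundedly many bound variables. We use these references as the vertical edges of a computation table.

**Lemma 7.** *If $\tau$ is inhabited, has rank at least 3 and is not narrow, then the halting problem reduces to $\mathrm{Prov}(\tau)$.*

*Proof.* Fix an inhabitant $\lambda\vec x.D$ of $\tau$, and let $h$ be its height. In the scope of $\vec x$, any argument position can be *padded* with a term $\lambda\vec y.D$.

*Spines.* There is a premise $a$ of $\tau$ whose $s$-th argument, for some $s$, binds a variable of some sort $z$. We choose these data, and a sort $b$, as follows.

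- **Case I: the rank is at least 4.** Choose $z$ of positive arity, and put $b=z$.
- **Case II: the rank is 3.** Then $z$ is atomic. As $\tau$ is not narrow, some premise $b$ has arity at least 2. Take $b=a$ if $a$ has arity at least 2.

A *spine edge* leads from a node of sort $a$ to its child $s$ or, if $b\ne a$, from a node of sort $b$ to its first child. A spine edge from $v$ to $u$ is labelled $\mathsf U$ if $v$ has sort $b$ and, in Case II, the neighbour $u'$ has sort $z$. All other spine edges are labelled $\mathsf B$. The *target* of a $\mathsf U$-edge is $\mathrm{an}(v)$ in Case I and $\mathrm{an}(u')$ in Case II. A climber at $u$ sees the label and can jump to the target in one move.

The *spine* is the maximal path of spine edges from the root. It ends at a node whose sort is neither $a$ nor $b$. It spells a word over $\{\mathsf B,\mathsf U\}$, in which the target of each $\mathsf U$ is an earlier position.

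Conversely, take a word beginning with $\mathsf B$. Give each $\mathsf U$ a target that lies immediately before some earlier $\mathsf B$. We build a term along this word.

- For $\mathsf B$, apply the variable of sort $a$ and continue in argument $s$. This binds a new variable of sort $z$.
- For $\mathsf U$, use the variable of sort $z$ bound by the $\mathsf B$ that follows the target. In Case I, apply this variable and continue in its first argument. In Case II, apply $b$, continue in its spine argument, and make this variable the body of the neighbouring argument.

Pad all other arguments, and put $D$ at the end. The head variable of $D$ is bound at the root, so padding never turns a $\mathsf B$ into a $\mathsf U$. The resulting term has root sort $a$. Its spine spells the given word, with the given targets, followed by a fixed word $w_D$ of length at most $h$. Every chain of spine edges outside the spine lies in a copy of $D$, and so has length at most $h$.

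*Computations.* Take a deterministic Turing machine with a one-way infinite tape and a non-halting initial state. Let $\Theta$ consist of its tape symbols, its pairs of a state and a tape symbol, and a separator $\#$. Let $f:\Theta^3\to\Theta$ give the next contents of the middle one of three cells. We put $f(\gamma,\#,\gamma')=\#$, so a head that moves onto $\#$ disappears. Write $\square$ for the blank and $\iota$ for the initial state scanning a blank.

The machine halts on the empty tape iff there are $N>w\ge3$ and $\gamma_1,\dots,\gamma_N\in\Theta$ such that
$$\gamma_1\dots\gamma_w=\#\,\iota\,\square^{\,w-3}\,\#,\qquad \gamma_N\text{ contains a halting state}, \tag{1}$$
$$\gamma_i=f(\gamma_{i-w},\gamma_{i-w+1},\gamma_{i-w+2})\quad\text{for } w<i\le N. \tag{2}$$
Indeed, such a sequence lists successive configurations on $w-2$ tape cells, separated by $\#$.

Choose distinct numbers $c(\gamma,\mu)>h+1$ for all $\gamma\in\Theta$ and all *modes* $\mu\in\{\mathit{init},\mathit{first},\mathit{next}\}$. A *cell* is a word
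$$\mathsf B\,\mathsf U\;\mathsf B\,\mathsf U^{c(\gamma,\mu)}\,\mathsf B .$$
Its first $\mathsf U$ is its *pointer*, and the part after the pointer is its *tag*.

A word is *well formed* if it consists of $N$ cells followed by $w_D$, their modes are $\mathit{init}^{\,w}\,\mathit{first}\,\mathit{next}^{\,N-w-1}$ for some $w\ge 3$, and their symbols satisfy (1). The well-formed words form a regular language.

In such a word, let $e_0$ be the initial position and $e_i$ the position after cell $i$. Let $p_i$ be the target of the pointer of cell $i$. Since the numbers $c(\gamma,\mu)$ exceed $h+1$, factors that are tags end only at $e_1,\dots,e_N$.

*The climber.* It has three tests. All reading is done upwards along spine edges.

1. At the sorts other than $a$ and $b$, we require a walk that climbs towards the root. It outputs $1$ if it meets a non-spine edge. Otherwise it outputs $1$ iff the word traversed is well formed.
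2. At all sorts, we require a walk that tries to read a tag $(\gamma,\mu)$ with $\mu\ne\mathit{init}$, preceded by a $\mathsf U$-edge. If there is none, it outputs $1$. Otherwise it jumps to the target of that edge and reads three cells. It outputs $1$ iff this succeeds, $f$ maps their symbols (in downward order) to $\gamma$, and, when $\mu=\mathit{first}$, it has reached the root.
3. At all sorts, we compare two walks. Both try to read a tag of mode $\mathit{next}$, preceded by a $\mathsf U$-edge, and both output $0$ if there is none. Otherwise the first jumps to the target, reads one cell and outputs the node reached. The second climbs to the pointer of the preceding cell and outputs its target. If these further readings fail, the first outputs $0$ and the second outputs $1$.

Suppose that a term is accepted. By test 1, applied at the end of the spine, the spine is well formed, so (1) holds. Apply the other tests at $e_i$ for $i>w$. Test 2 gives
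$$p_i=e_j\quad\text{and}\quad \gamma_i=f(\gamma_{j-2},\gamma_{j-1},\gamma_j)$$
for some $j$ with $3\le j<i$, and it gives $j=3$ when $i=w+1$. For $i>w+1$, test 3 gives $p_{i-1}=e_{j-1}$. By induction $p_i=e_{i-w+2}$. Hence (2) holds and the machine halts.

Conversely, suppose that (1) and (2) hold. Build a term from the corresponding cells. Put $p_i=e_{i-w+2}$ for $i>w$, and give every other $\mathsf U$ the target $e_0$. These targets are allowed because $i-w+2\le i-1$ and every cell begins with $\mathsf B$.

Test 1 succeeds. Outside the spine no tag can be read, since chains of spine edges there are too short. Tests 2 and 3 are therefore trivial except at the nodes $e_i$ with $i>w$. There they succeed by (2) and the choice of the $p_i$. So the term is accepted, and Lemma 4 applies with $g_0=a$. ∎

## 5 The Classification

**Theorem 8 (Main theorem).** *Consider closed formulas built from → and ∀, without function symbols or equality, with predicates of unbounded arity. If $\tau$ is uninhabited, no formula with skeleton $\tau$ is provable. If $\tau$ is inhabited, $\mathrm{Prov}(\tau)$ has the following complexity. The lower bounds hold with one predicate symbol.*

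| Skeleton $\tau$ | Example | $\mathrm{Prov}(\tau)$ |
|---|---|---|
| rank 1 | $o\to o$ | in P |
| narrow, one non-atomic premise | $(o\to o)\to o\to o$ | NP-complete |
| narrow, at least two non-atomic premises | $(o\to o)\to(o\to o)\to o\to o$ | PSPACE-complete |
| not narrow, rank 2 | $(o\to o\to o)\to o\to o$ | EXPTIME-complete |
| not narrow, rank at least 3 | $(((o\to o)\to o)\to o)\to o\to o$ | r.e.-complete |

*Proof.* A term that proves a formula inhabits its skeleton. The rows cover all inhabited types. The upper bounds follow from Lemmas 2 and 3 and the recursive enumerability of provability. The lower bounds are Lemmas 5, 6 and 7. ∎

A type is *finitely generated* if all its closed terms can be obtained, up to conversion, by application from a finite set of closed typed terms. Joly [5] proved that an inhabited type is finitely generated iff it has rank at most 2 or is narrow. Theorem 8 therefore gives the following.

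**Corollary 9.** *For inhabited $\tau$, the problem $\mathrm{Prov}(\tau)$ is decidable iff $\tau$ is finitely generated.*

**Corollary 10.** *In the language of Theorem 8, provability of formulas with at most $n$ occurrences of atoms is in P for $n\le3$, NP-complete for $n=4$, EXPTIME-complete for $n=5$, and undecidable for $n\ge6$.*

*Proof.* The examples in rows 2, 4 and 5 have four, five and six occurrences of $o$, which gives the lower bounds. For each $n$ there are finitely many skeletons, so it remains to check that no smaller types occur in the relevant rows.

The only type of rank at least 2 with at most three occurrences is $(o\to o)\to o$, which is uninhabited. Row 3 needs two non-atomic premises, and row 4 needs an atomic premise and one of arity at least 2. Both therefore need five occurrences. The non-narrow types of rank at least 3 with at most five occurrences are
$$(((o\to o)\to o)\to o)\to o,\qquad ((o\to o)\to o\to o)\to o,\qquad (o\to(o\to o)\to o)\to o .$$
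Each is classically false when $o$ is false, so none is inhabited. ∎

## 6 Conclusions

For minimal predicate logic, we have determined how much complexity each fixed control of proof search can carry. Six atoms suffice to simulate every Turing machine, with the machine's program stored entirely in the arrangement of variables. Unbounded arity is essential here: with a fixed skeleton and bounded arity there are only finitely many formulas, up to renaming and vacuous quantifiers.

Zielenkiewicz and Schubert [14] point to the growing domain of eigenvariables as the resource that a decision procedure must restrain. Our algorithms show how a skeleton can do this. At finitely generated skeletons, each branch of the search needs to remember only polynomially many eigenvariables at a time, however many it creates. At every other inhabited skeleton, stored assumptions keep arbitrarily old eigenvariables accessible, and this is enough to build a computation table.

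The classification does not cover ∃, ∨, ∧ or ⊥. Extending it to the full instruction set of Arcadian automata remains open.
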